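\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Recurrent loss spikes of the ADAM algorithm with fixed stepsize:\\ a sharp momentum threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ADAM algorithm with exact gradients and constant stepsize $\alpha$ is shown to produce infinitely many loss spikes on simple strongly convex problems. If $\beta_1>3-2\sqrt2\approx0.17$ and $\beta_2$ is close to one, then, from almost every initial state, the optimality gap keeps returning to a height of exact order $\alpha^2/(1-\beta_2)$, although its time average is $O(\alpha^2)$. This holds in any dimension, for quadratics whose Hessian has positive entries and, when $\alpha$ is small, for all smooth strongly convex functions with such a Hessian at the minimizer. The threshold on $\beta_1$ cannot be lowered. For the function $x^2/2$, spikes occur as soon as $1-\beta_2$ is small compared with $(1-\beta_1)^3$, in agreement with a cubic law recently found numerically.
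\end{abstract}

{\small\textbf{Keywords:} ADAM algorithm, loss spikes, edge of stability, deterministic optimization.}

\section{Introduction}

This paper shows that the ADAM algorithm \cite{KB} with fixed stepsize fails on much simpler problems, and by a much wider margin, than known counterexamples suggest. We consider
\[
\min_{x\in\R^n}f(x)
\]
for a smooth function $f$. With $g_k=\nabla f(x_k)$ and all operations taken componentwise, the method is
\begin{equation}\label{adam}
m_k=\beta_1m_{k-1}+(1-\beta_1)g_k,\qquad
v_k=\beta_2v_{k-1}+(1-\beta_2)g_k^2,\qquad
x_{k+1}=x_k-\alpha\frac{m_k}{\sqrt{v_k}}
\end{equation}
for $k\ge0$, where $\alpha>0$ and $\beta_1,\beta_2\in(0,1)$ are fixed. We call $(x_0,m_{-1},v_{-1})$, with $v_{-1}>0$, the initial state, and we set
\[
\kappa=\frac{1-\beta_1}{2(1+\beta_1)}.
\]

Several kinds of failure are already documented. Those of \cite{RKK,Zhang} are caused by sampling. For exact gradients, Toint \cite{Toint} fits a nonconvex function to a given stepsize and starting point so that $|g_k|$ remains equal to $\alpha L/6$, where $L$ is the Lipschitz constant of the gradient. Bock and Wei\ss{} \cite{BW} exhibit cycles of period two on a quadratic. In both cases the error in the gradient is $O(\alpha L)$, which is harmless when $\alpha$ is small. It also fits the ``adaptive edge of stability'' picture of Cohen et al.\ \cite{AEoS}, in which the iterates oscillate while the largest eigenvalue of the preconditioned Hessian stays near $1/(\kappa\alpha)$. Heuristic continuous models of this regime are developed in \cite{CF,RC}. For rank-one quadratics, Fong and Yang \cite{FY} prove that a feedback pushes this eigenvalue back towards its critical value, and Loh et al.\ \cite{Loh} study the dynamics of RMSProp ($\beta_1=0$) beyond its stability threshold.

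The failure that worries practitioners is different: after a long quiet period, the loss suddenly jumps by a large factor \cite{Molybog}. Such \emph{loss spikes} were observed with exact gradients in \cite{MWE}, and traced to the slow decay of $v_k$ in \cite{Bai1}. Tang, Chen and Liu \cite{TCL} find numerically that they persist on $x^2/2$ when $1-\beta_2$ is below about $15.6\,(1-\beta_1)^{3.07}$. The phase boundaries derived analytically in \cite{Bai2,TCL} concern degenerate minimizers. We know of no proof that spikes recur near a nondegenerate minimizer from typical initial states, even in dimension one.

We give such a proof and determine the height of the spikes. Suppose that $f$ is smooth and strongly convex, and that its Hessian at the minimizer has positive entries, possibly after changing the signs of some variables. This includes ridge-regularized least squares and logistic regression with positive features. If $\beta_1>3-2\sqrt2$, $\beta_2$ is close to one and $\alpha$ is small, then for almost every initial state
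\[
\frac{c\,\alpha^2}{1-\beta_2}\le\limsup_{k\to\infty}\,\bigl(f(x_k)-\min f\bigr)\le\frac{C\alpha^2}{1-\beta_2},
\]
whereas the time average of $f(x_k)-\min f$ is at most $C\alpha^2$. Here $c$ and $C$ do not depend on $\alpha$ or $\beta_2$. The lower bound is false for $\beta_1<3-2\sqrt2$ (Theorem~\ref{general}). Thus taking $\beta_2$ close to one, which is the known remedy for divergence due to sampling \cite{Zhang}, makes the spikes arbitrarily tall compared with the mean loss. For $x^2/2$ we obtain a statement about every initial state which is uniform in $\beta_1$ and produces the exponent three (Theorem~\ref{example}).

\section{The setting}

From now on, $f$ is twice continuously differentiable and $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$. We place the minimizer at the origin, assume that $f(0)=0$, and write
\[
H=\nabla^2f(0),\quad b=\beta_1,\quad\eps=1-\beta_1,\quad\delta=1-\beta_2,\quad\nu=-\tfrac12\log\beta_2,\quad\rho=\alpha/\sqrt\delta .
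\]
We always assume that $\beta_2\ge\max(b,\frac12)$, so that $\nu\le\delta$.

We divide $x_k$, $g_k$ and $m_k$ by $\rho$, replace $f$ by $f(\rho\,\cdot)/\rho^2$, and set $P_k=\diag(\sqrt{v_k})/\alpha$. This preserves $\mu$, $L$ and $H$, leaves a quadratic $f$ unchanged, and turns \eqref{adam} into
\begin{equation}\label{scaled}
m_k=bm_{k-1}+\eps g_k,\qquad P_k^2=\beta_2P_{k-1}^2+\diag(g_k)^2,\qquad s_k:=x_{k+1}-x_k=-P_k^{-1}m_k .
\end{equation}
\emph{Lemmas and proofs use these scaled variables, while the two theorems use the original ones.} A solution of \eqref{scaled} is called an orbit. It is \emph{complete} if it is defined for all $k\in\Z$. For each component, we define the \emph{activity} $q_k\ge0$ by
\begin{equation}\label{act}
\log P_k-\log P_{k-1}=q_k-\nu ,
\end{equation}
and we deduce from \eqref{scaled} that, componentwise,
\begin{equation}\label{act2}
g_k^2=(1-e^{-2q_k})P_k^2=2\sqrt{\beta_2}\,P_kP_{k-1}\sinh q_k,\qquad \eps|g_k|/P_k\le|s_k|+|s_{k-1}| .
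\end{equation}
Since the iterates tend to alternate in sign, we also use $(X_k,M_k,G_k)=(-1)^k(x_k,m_k,g_k)$, for which
\begin{equation}\label{flip}
M_k+bM_{k-1}=\eps G_k,\qquad X_{k+1}+X_k=P_k^{-1}M_k .
\end{equation}

We start with the upper bounds. They rely on a telescoping argument of the kind used for AdaGrad and ADAM in \cite{DBBU}.

\begin{lemma}\label{upper}
There is a constant $C_0=C_0(n,\mu,L,b)$ such that every orbit satisfies
\[
\limsup_{k\to\infty}\,\bigl(f(x_k)+\tr P_k\bigr)<C_0\qquad\text{and}\qquad\limsup_{K\to\infty}\frac1K\sum_{k<K}f(x_k)\le C_0\delta .
\]
\end{lemma}

\begin{proof}
For a given component, whose index we omit, let $a_k=m_k^2/P_k=P_ks_k^2$ and $h_k=g_k^2/P_k$. Since $P_k\ge\sqrt b\,P_{k-1}$, we obtain from \eqref{scaled} that
\begin{equation}\label{facts}
|s_k|\le\sqrt b\,|s_{k-1}|+\eps,\qquad a_k\le\sqrt b\,a_{k-1}+\eps h_k,\qquad\tfrac12h_k\le P_k-\sqrt{\beta_2}\,P_{k-1}\le h_k .
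\end{equation}
In particular $|s_k|\le2$ for large $k$, and we consider only such $k$. Squaring $bm_{k-1}=m_k-\eps g_k$ gives
$-g_ks_k\ge(a_k-ba_{k-1})/(2\eps)+\eps h_k/2$.
Let $y_k=g_{k+1}-g_k$. Convexity and the inequality $\|y_k\|^2\le Ly_k^Ts_k$ give
\[
f(x_{k+1})-f(x_k)\le g_k^Ts_k+2y_k^Ts_k-\|y_k\|^2/L .
\]
With $\sum_i$ denoting the sum over components, the nonnegative quantity $\Psi_k=f(x_{k+1})+\sum_i\bigl(\frac{b}{2\eps}a_k+\frac\eps2P_k\bigr)$ therefore satisfies
\begin{equation}\label{descent}
\Psi_k-\Psi_{k-1}\le\sum_i\Bigl(r_k-\frac{a_k}2-\frac{\eps\delta}4P_{k-1}\Bigr),\qquad r_k:=2s_ky_k-\frac{y_k^2}L\le Ls_k^2 .
\end{equation}
Note that $r_k\le a_k/2$ whenever $P_k\ge2L$.

Consider a window $j<k\le j+N$ with $N\le\lceil1/\delta\rceil$. For a given component, let $\tau$ be the last index in the window, if any, with $P_\tau<2L$. Then $P_k=O(1)$ for $j\le k\le\tau$, and \eqref{facts} shows that the sums of $h_k$ and of $a_k$ over $j<k\le\tau$ are $O(1)$. Moreover $r_\tau\le4L$ and, for $k<\tau$,
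\[
r_k\le2|s_kg_k|+2|s_kg_{k+1}|\le a_k+h_k+P_{k+1}s_k^2+h_{k+1}\le2a_k+h_k+5h_{k+1}.
\]
Hence $\Psi_{j+N}\le\Psi_j+C$, and $\Psi_{j+N}\le\Psi_j+C-c\tr P_{j+1}$ when $N=\lceil1/\delta\rceil$. Since $f(x_{j+1})\le\|g_{j+1}\|^2/(2\mu)$ and $\|g_{j+1}\|\le\tr P_{j+1}$, we also have $\Psi_j\le C(1+\tr P_{j+1})^2$. Thus $\Psi$ drops by at least one over a full window whenever it starts above a certain constant, which proves the first bound. The second follows by summing $2\mu f(x_k)\le\|g_k\|^2=\tr P_k^2-\beta_2\tr P_{k-1}^2$.
\end{proof}

We next recall a classical cone argument for slowly varying linear recurrences.

\begin{lemma}\label{cone}
Let $\mathcal A$ be a compact set of real square matrices. Consider sequences such that $A_k\in\mathcal A$, $\|A_{k+1}-A_k\|\le\eta$ and $\|y_{k+1}-A_ky_k\|\le\eta\|y_k\|$.
\begin{enumerate}
\item[(i)] Suppose that every matrix in $\mathcal A$ has spectral radius less than one. Then there are $C,\gamma>0$ such that, for $\eta$ small and on any interval of indices,
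\begin{equation}\label{decay}
\|y_k\|\le C(1-\gamma)^{k-j}\|y_j\|\qquad(j\le k).
\end{equation}
\item[(ii)] Suppose that every matrix in $\mathcal A$ has the simple eigenvalue $1$, its other eigenvalues being in the open unit disc. Then there are $C,\gamma>0$ such that, for every $\theta>0$ and $\eta$ small enough, one of the following holds. Either \eqref{decay} is true for all $0\le j\le k$; or, for all large $k$, $y_k$ is nonzero, makes an angle at most $\theta$ with the dominant eigenline of $A_k$, and $\|y_{k+1}\|\ge(1-\theta)\|y_k\|$. The second case occurs for all $y_0$ in a nonempty open cone depending only on $A_0$.
\item[(iii)] Suppose that $\mathcal A=\{A\}$, where $A$ has spectral radius larger than one. Then, for $\eta$ small, $y_k$ is unbounded whenever $y_0$ lies in a certain nonempty open cone.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $N$ we have $y_{k+N}=A_k^Ny_k+O(\eta\|y_k\|)$. In case (i), $A^N\to0$ uniformly on $\mathcal A$, which gives \eqref{decay}. In case (ii), $A^N$ tends uniformly to the spectral projector $\Pi_A$ on the dominant eigenline. If $\|\Pi_{A_k}y_k\|\le\frac14\|y_k\|$ for all $k$, then $\|y_{k+N}\|\le\frac12\|y_k\|$ for some $N$ independent of $\theta$, and \eqref{decay} follows. If this inequality fails at some $k$, then, for $N$ large and $\eta$ small, the vectors $y_{k+N},\dots,y_{k+2N}$ are nonzero and as close in angle to their eigenlines as we wish. The inequality then fails again at these indices, and we conclude by induction. In case (iii), split the spectrum by a circle of radius larger than one which misses it and leaves some eigenvalue outside. In norms adapted to the corresponding decomposition $y=y^{\rm out}+y^{\rm in}$, the cone $\|y^{\rm out}\|>\|y^{\rm in}\|$ is invariant, and $\|y^{\rm out}\|$ grows geometrically in it.
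\end{proof}

A family of orbits is \emph{negligible} if its initial states form a Lebesgue null set. One step of \eqref{adam} is an injective $C^1$ map with Jacobian determinant $(\beta_1\beta_2)^n$, and the change of variables from $(x_k,m_{k-1},P_{k-1})$ to $(m_k,m_{k-1},P_k)$ is also nonsingular. Negligibility can therefore be checked at any fixed time, in either set of variables. We shall do this with the following \emph{cone criterion}. If each point of a set is the vertex of a nonempty open cone containing no other point of the set, then the set is null, by Lebesgue's density theorem. Properties holding ``for all large $k$'' are handled by a countable union over the time from which they hold.

To apply Lemma~\ref{cone}, define
\[
z_k=\begin{pmatrix}H^{-1/2}M_k\\H^{-1/2}M_{k-1}\end{pmatrix},\qquad K_k=\kappa H^{1/2}P_k^{-1}H^{1/2},\qquad
A_k=\begin{pmatrix}(1+b)(2K_k-I)&-bI\\I&0\end{pmatrix},
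\]
and let $\lambda_k$ be the largest eigenvalue of $K_k$. The edge of stability corresponds to $\lambda_k=1$. Suppose that, for some small $\eta$,
\begin{equation}\label{calm}
\|x_k\|\le\eta\ \text{ for all large }k,\qquad\text{and}\qquad\|\nabla^2f(x)-H\|\le\eta\ \text{ for }\|x\|\le\eta .
\end{equation}
With constants depending on $b$ and $H$, \eqref{act2} then gives $P_k^{-1}g_k=O(\eta)$ and $q_k=O(\eta^2)$. From \eqref{flip} we have $M_{k+1}+(1+b)M_k+bM_{k-1}=\eps(G_{k+1}+G_k)$. Since $g_{k+1}-g_k=(H+O(\eta))s_k$ and $\|P_k^{-1}\|=O(\lambda_k)$, this yields
\begin{equation}\label{lin}
z_{k+1}=A_kz_k+O(\eta\lambda_k\|z_k\|).
\end{equation}
If a second orbit, marked with primes, also satisfies \eqref{calm}, then $Y_k=(z_k-z_k',P_k-P_k')$ obeys
\begin{equation}\label{diff}
Y_{k+1}=\diag\bigl(A_k,\sqrt{\beta_2}\,I\bigr)Y_k+O\bigl(\eta(1+\lambda_k)\|Y_k\|\bigr).
\end{equation}
This follows in the same way from the relations $g_k-g_k'=(H+O(\eta))(x_k-x_k')$,
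\[
s_k-s_k'=-P_k^{-1}\bigl[m_k-m_k'+(P_k-P_k')s_k'\bigr],
\]
and, componentwise,
\[
P_{k+1}-P_{k+1}'=\frac{\beta_2(P_k+P_k')}{P_{k+1}+P_{k+1}'}(P_k-P_k')+\frac{g_{k+1}+g_{k+1}'}{P_{k+1}+P_{k+1}'}(g_{k+1}-g_{k+1}'),
\]
in which the two fractions are $\sqrt{\beta_2}+O(\eta^2)$ and $O(\eta)$. No lower bound on $P_k$ is needed.

\section{The example}

Our example is $f(x)=x^2/2$, so that $G_k=X_k$ and $\lambda_k=\kappa/P_k$. We fix $b_0\in(3-2\sqrt2,1)$, let $b\in[b_0,1)$, and argue in three stages. We first identify two negligible families of orbits. We then show that the only complete orbit with a nearly regular oscillation is a two-cycle. We finally verify that every orbit without spikes belongs to one of the two families.

\paragraph{Two negligible families.}
If $x_k\to0$, then $P_k\to0$ and $\lambda_k\to\infty$. For two orbits with $|x_k|\le\eta$ and $P_k\le\eta$ from some time on, the matrix in \eqref{diff}, divided by $(1+b)\lambda_k\ge1$, equals $\diag(2,0,0)+O(\eta)$. As $Y_k$ is bounded, Lemma~\ref{cone}(iii) and the cone criterion show that the convergent orbits are negligible.

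In the variables $(X_k,M_{k-1},P_{k-1})$, the iteration has the two fixed points
\begin{equation}\label{cycle}
X=\pm\kappa\sqrt\delta,\qquad M=2\kappa X,\qquad P=\kappa .
\end{equation}
They are the two phases of the two-cycle of \cite{BW,FY}, which is $x_k=\pm(-1)^k\kappa\alpha$ in the original variables. Relative perturbations of \eqref{cycle} satisfy, to first order,
\begin{equation}\label{pert}
\hat M_k=-b\hat M_{k-1}+(1+b)\hat X_k,\qquad\hat P_k=\beta_2\hat P_{k-1}+\delta\hat X_k,\qquad\hat X_{k+1}=-\hat X_k+2(\hat M_k-\hat P_k).
\end{equation}
The characteristic polynomial is $\Phi(t)=(t-1)(t-b)(t-\beta_2)+2\delta t(t+b)$. Its roots have product $b\beta_2$, and
\begin{equation}\label{char}
\Phi(0)<0,\qquad\Phi(b\beta_2)=b\beta_2\delta\bigl[2b(1+\beta_2)-\eps(1-b\beta_2)\bigr]=b\beta_2\delta\bigl[4b-\eps^2+O(\delta)\bigr].
\end{equation}
Now $4b-\eps^2>0$ exactly when $b>3-2\sqrt2$. For $\delta$ below a constant depending on $b_0$, there is thus a root in $(0,b\beta_2)$, and the other two have product larger than one. By Lemma~\ref{cone}(iii) and the cone criterion, the orbits which tend to the two-cycle are negligible.

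\paragraph{Rigidity.}
The instability of the two-cycle does not by itself produce spikes, because the iterates could settle on another small attractor. The next lemma excludes this, and is the main step of the paper. It is an energy balance in which momentum supplies energy at a rate proportional to $4b$, while forgetting removes it at a rate proportional to $\eps^2$. The energy is analogous to the conserved quantity in the self-stabilization model of Damian, Nichani and Lee \cite{DNL} for gradient descent.

\begin{lemma}\label{rigid}
There is $\eta_0=\eta_0(b_0)>0$ such that, if $\delta\le\eta_0$, every complete orbit with $M_k/M_{k-1}=e^{\sigma_k}$ and $|\sigma_k|\le\eta_0$ for all $k\in\Z$ is one of the fixed points \eqref{cycle}.
\end{lemma}

\begin{proof}
We write $\eta$ for $\eta_0$, and use the differences $\Delta u_k=u_{k+1}-u_k$ and $Du_k=u_{k+1}-u_{k-1}$. The constants $c$, $C$ and those in $O(\cdot)$ depend only on $b_0$. Let
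\[
p_k=\log(P_k/\kappa),\qquad r_k=\log(X_{k+1}/X_k),\qquad\ell_k=\log\sinh q_k,\qquad d_k=\Delta\sigma_k .
\]
By \eqref{flip},
\[
e^{-p_k}=\frac{e^{\sigma_{k+1}}+1+b+be^{-\sigma_k}}{2(1+b)},\qquad e^{r_k}=\frac{e^{\sigma_{k+1}}+b}{1+be^{-\sigma_k}} .
\]
Let $F(\sigma_k)$ be the value which this formula gives for $p_k$ when $\sigma_{k+1}=\sigma_k$. Then $p_k=F(\sigma_k)+\tilde p_k$ and $r_k=\sigma_k+\tilde r_k$, where
\begin{equation}\label{expand}
\begin{gathered}
\tilde p_k=-\frac{d_k}{2(1+b)}+O(\eta|d_k|),\qquad\tilde r_k=\frac{d_k}{1+b}+O(\eta|d_k|),\\
\Delta p_k=-\frac{d_{k+1}-bd_k}{2(1+b)}+O\bigl(\eta|d_k|+\eta|d_{k+1}|\bigr).
\end{gathered}
\end{equation}
Furthermore, \eqref{act} and \eqref{act2} give the exact identities
\begin{equation}\label{exact}
\Delta p_{k-1}=q_k-\nu,\qquad\Delta\ell_k=2r_k-Dp_k .
\end{equation}
In particular $p_k$, $q_k$ and $\Delta\ell_k$ are $O(\eta)$.

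Below, sums and Euclidean norms are taken over $k_1\le k<k_2$, where $q_{k_1},q_{k_2}\ge\nu/2$. Since $p$ is bounded, such indices exist arbitrarily far in both directions. The letter $B$ stands for boundary terms, which come from telescoping, summation by parts and shifts of indices. They are bounded independently of $k_1$ and $k_2$, and they tend to zero if $\sigma_k\to0$ and $q_k\to\nu$ at both ends.

We first show that $d$ varies slowly. Summing by parts and using \eqref{expand} and \eqref{exact},
\[
\sum\Delta q_k\,\Delta\ell_k=-\sum(q_k-\nu)(\Delta\ell_k-\Delta\ell_{k-1})+B\le C\|d\|^2+B .
\]
As a function of $\ell$, the activity satisfies $q'=\tanh q$ and $0\le q''\le q$. Hence $\Delta q_k\Delta\ell_k\ge c\,q_k(\Delta\ell_k)^2$ and $(\Delta q_k)^2\le C\eta\,\Delta q_k\Delta\ell_k$, so that
\begin{equation}\label{virial}
\sum q_k|\Delta\ell_k|^3+\|\Delta q\|^2\le C\eta\|d\|^2+B .
\end{equation}
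Let $e=\Delta d$. Since $\Delta q_k=\Delta p_k-\Delta p_{k-1}$, we obtain from \eqref{expand} and \eqref{virial} that
\[
\eps^2\|e\|^2+b\|\Delta e\|^2=\sum(e_k-be_{k-1})^2+B\le C\eta\|d\|^2+B .
\]
Therefore
\[
\|e\|^2=-\sum d_{k+1}\Delta e_k+B\le\eta^{1/2}\|d\|^2+\eta^{-1/2}\|\Delta e\|^2+B\le C\eta^{1/2}\|d\|^2+B .
\]
Let $\simeq$ denote equality up to $O(\eta^{1/4})\|d\|^2+B$. We have shown that $\sum d_kd_{k+j}\simeq\|d\|^2$ for $|j|\le2$.

We now multiply the second identity of \eqref{exact} by $Dp_k=q_k+q_{k+1}-2\nu$ and sum. The left-hand side is the trapezoidal rule for $2\int(q(\ell)-\nu)\,d\ell$ between $\ell_{k_1}$ and $\ell_{k_2}$. This integral is a boundary term, and the error of the rule is controlled by \eqref{virial}. Thus
\begin{equation}\label{balance}
2\sum r_kDp_k\simeq\|Dp\|^2\simeq\frac{\eps^2}{(1+b)^2}\|d\|^2 .
\end{equation}
Similarly, $\sum\sigma_kDF(\sigma)_k=\sum(\sigma_k+\sigma_{k+1})\Delta F(\sigma)_k+B$ is the trapezoidal rule for $2\int\sigma\,dF(\sigma)$, with error $O(\sum|d_k|^3)$, and is therefore $\simeq0$. A summation by parts and \eqref{expand} then yield
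\[
\sum r_kDp_k\simeq-\sum\tilde p_kD\sigma_k+\sum\tilde r_kDp_k\simeq\Bigl(\frac1{1+b}-\frac{\eps}{(1+b)^2}\Bigr)\|d\|^2=\frac{2b}{(1+b)^2}\|d\|^2 .
\]
Comparing with \eqref{balance}, we find that $(4b-\eps^2)\|d\|^2\simeq0$. For $\eta$ small, this means that $\|d\|^2\le B$.

It follows that $\sum_{k\in\Z}d_k^2<\infty$, so $d_k\to0$ as $|k|\to\infty$. By \eqref{expand} and \eqref{exact}, we then obtain successively that $q_k\to\nu$, $\Delta\ell_k\to0$, $r_k\to0$ and $\sigma_k\to0$. Hence $B\to0$, and $d$ and $\sigma$ vanish identically. This gives \eqref{cycle}.
\end{proof}

\paragraph{Orbits without spikes.}
Let $\theta=\min(\eta_0,\frac14)/32$. In this stage, $C$ denotes absolute constants, and $c>0$ is a constant which we take small enough in terms of $b_0$. We assume that
\begin{equation}\label{nospike}
\delta\le c\eps^3\qquad\text{and}\qquad x_k^2\le\bar X^2:=c\eps^3\kappa^2\quad\text{for all large }k,
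\end{equation}
and consider only large $k$. Since $\eps/4\le\kappa\le\eps/2$, \eqref{act2} gives $q_k\le x_k^2/P_k^2\le4c\eps^3$.

Call a level $\bar P\in[\kappa/2,4]$ \emph{admissible} if $\lambda=\kappa/\bar P$ satisfies $|\lambda-1|\ge\theta\eps^2$. Its \emph{band} is $[\bar Pe^{-w},\bar Pe^w]$, where $w=c_1\theta\eps^2$ for a small absolute constant $c_1$. We claim that, if $P_k$ stays in such a band on an interval $\mathcal I$ of indices, then
\begin{equation}\label{band}
\sum_{k\in\mathcal I}q_k\le Cc\,\eps^2/\theta^2<w/4 .
\end{equation}
Indeed, when $k-1$ and $k$ belong to $\mathcal I$, \eqref{flip} gives
\[
(\mathcal LX)_k:=X_{k+1}-(1+b)(2\lambda-1)X_k+bX_{k-1}=O(w)\bigl(|X_{k-1}|+|X_k|+|X_{k+1}|\bigr).
\]
With $a=\cos^2(\omega/2)$, the Fourier symbol of $\mathcal L$ is $\hat{\mathcal L}=2(1+b)(a-\lambda)+\mathrm i\eps\sin\omega$. Its modulus is at least $2|a-\lambda|$ and at least $2\eps\sqrt{a(1-a)}$. Using $\lambda\ge\eps/16$, we deduce that
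\[
|\hat{\mathcal L}|\ge\theta\eps^2\qquad\text{and}\qquad|\hat{\mathcal L}|\ge\tfrac16\eps\sqrt\lambda\,|e^{\mathrm i\omega}-1| .
\]
(For the first bound, distinguish whether $|a-\lambda|\ge\frac12\min(\lambda,|1-\lambda|)$ or not. For the second, distinguish whether $a\ge\lambda/4$ or not.)

Take a cutoff $0\le\chi_k\le1$, supported in the interior of $\mathcal I$ and equal to one on all but $O(1/\eps)$ of its indices, with $\Delta\chi=O(\eps)$ and $\Delta^2\chi=O(\eps^2)$. If $\mathcal I$ is short, take $\chi=0$. Then
\[
\mathcal L(\chi X)_k=\chi_k(\mathcal LX)_k+\Delta U_k+V_k,
\]
where $U_k=\Delta\chi_{k-1}(X_k+X_{k-1})$ and $V_k=\eps\,\Delta\chi_{k-1}X_{k-1}-\Delta^2\chi_{k-1}X_k$. The $\ell^2$ norms of $U$ and $V$ are $O(\eps^{1/2}\bar X)$ and $O(\eps^{3/2}\bar X)$. Parseval's identity now gives
\[
\|\chi X\|\le\frac{C}{\theta\eps^2}\Bigl(w\|\chi X\|+w\eps^{-1/2}\bar X+\eps^{3/2}\bar X\Bigr)+\frac{C\bar X}{\sqrt{\eps\lambda}} .
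\]
For $c_1$ small, the first term is absorbed by the left-hand side, so that $\sum_{\mathcal I}X_k^2\le C\bar X^2/(\theta^2\eps\lambda)$. Since $q_k\le C\lambda^2X_k^2/\kappa^2$ on $\mathcal I$ and $\lambda\le2$, this proves \eqref{band}.

By \eqref{act} and \eqref{band}, $P_k$ cannot stay forever in an admissible band. Since $\log P_k$ moves by less than $w/4$ per step, $P_k$ also cannot rise from below $\bar Pe^{-w}$ to above $\bar Pe^{-w/2}$. Writing $P_\infty=\limsup P_k$, we conclude that
\begin{equation}\label{noup}
\bar P\text{ admissible and }\bar P\le P_\infty\quad\Longrightarrow\quad P_k\ge\bar Pe^{-w}\text{ for all large }k .
\end{equation}
Now \eqref{descent} shows that $P_k<2$ infinitely often, so $P_\infty<4$ by \eqref{noup}. The level $P_\infty$ is not admissible, for otherwise \eqref{noup} would keep $P_k$ in its band. Hence either $P_\infty<\kappa/2$ or $|\kappa/P_\infty-1|<\theta\eps^2$. In the latter case we apply \eqref{noup} with $\lambda=1+\theta\eps^2$. We find that
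\begin{equation}\label{alt}
\text{either}\quad\lambda_k>2\ \text{ for all large }k,\qquad\text{or}\quad|\lambda_k-1|\le2\theta\eps^2\ \text{ for all large }k .
\end{equation}

Suppose that $x_k\not\to0$, so that $M_k\not\to0$. The ratios $S_k=M_k/M_{k-1}\in\R\cup\{\infty\}$ then satisfy
\[
S_{k+1}=T_k-b/S_k,\qquad T_k=(1+b)(2\lambda_k-1).
\]
The function $T(t)=e^t+be^{-t}$ has derivative at least $\eps/2$ on $[-\eps/4,\eps/4]$. With $t=32\theta\eps$, the first case of \eqref{alt} gives $T_k\ge3(1+b)$, and the second gives $T(-t/2)\le T_k\le T(t/2)$.

In both cases, $S_{k+1}\ge e^{-t}$ if $S_k$ is negative, infinite or at least $e^{-t}$, and $S_{k+1}=\infty$ if $S_k=0$. Since $M_k\not\to0$, we cannot have $0<S_k<e^{-t}$ forever. Therefore $S_k\ge e^{-t}$ for all large $k$. In the first case this implies $S_k\ge3$, which is impossible as $M_k$ is bounded. In the second case, we compare with the increasing map $S\mapsto T(t/2)-b/S$, whose largest fixed point is $e^{t/2}$, and obtain $|\log S_k|\le t\le\eta_0$ for all large $k$.

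Every limit point of the bounded sequence $(X_k,M_{k-1},P_{k-1})$ thus lies on a complete orbit with $\kappa/2\le P_k\le2\kappa$, which either satisfies the assumptions of Lemma~\ref{rigid} or has $M_k\equiv0$. The latter is impossible, because it forces $P_k=\sqrt{\beta_2}P_{k-1}$. Hence the orbit converges to one of the fixed points \eqref{cycle}. Returning to the original variables in \eqref{nospike}, we have proved the following result.

\begin{theorem}\label{example}
For every $b_0\in(3-2\sqrt2,1)$ there is $c>0$ with the following property. Let $\beta_1\in[b_0,1)$, $0<1-\beta_2\le c(1-\beta_1)^3$ and $\alpha>0$, and apply \eqref{adam} to $f(x)=x^2/2$ from any initial state. Then either $x_k\to0$, or $(-1)^kx_k\to\pm\kappa\alpha$, or
\[
f(x_k)\ge c\,\frac{(1-\beta_1)^3}{1-\beta_2}\,f(\kappa\alpha)\qquad\text{for infinitely many }k .
\]
The first two cases occur only for a Lebesgue null set of initial states.
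\end{theorem}

\section{The general case}

We now let $n$ be arbitrary, allow $f$ to be nonquadratic, and assume that \emph{$H$ has positive entries}. We fix $b>3-2\sqrt2$. Constants may depend on $H$, $\mu$, $L$ and $b$, but not on $\delta$ or $\rho$. We choose $\theta>0$ small, then $\eta>0$ small in terms of $\theta$. We assume that $\delta\le\eta$, and that $\rho$ is small enough for the second part of \eqref{calm} to hold.

An orbit satisfying \eqref{calm} is called \emph{calm}, and our aim is to show that calm orbits are negligible. There are again three stages. We confine almost every calm orbit to the edge of stability, reduce the complete confined orbits of the quadratic model to the previous example, and conclude by compactness.

\paragraph{Confinement.}
Consider a calm orbit and large $k$. By Lemma~\ref{upper}, $\tr P_k\le C_0$. Hence $z_k=O(\eta)$, and the eigenvalues of $K_k$ are at least some $\gamma_0>0$.

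After decreasing $\gamma_0$, all these eigenvalues except the largest are at most $(1-\gamma_0)\lambda_k$. Indeed, let $\Theta\succeq0$ be diagonal with unit trace. The nonzero eigenvalues of $H^{1/2}\Theta H^{1/2}$ are those of the restriction of $\Theta^{1/2}H\Theta^{1/2}$ to the support of $\Theta$. This restriction has positive entries, so its largest eigenvalue is simple by Perron's theorem. The gap is uniform because the set of such $\Theta$ is compact. We denote by $\phi_k$ a unit eigenvector of $K_k$ for $\lambda_k$.

Each eigenvalue $\lambda$ of $K_k$ contributes to $A_k$ the two roots of $t^2-(1+b)(2\lambda-1)t+b$. They lie in the open unit disc if $0<\lambda<1$, and equal $1$ and $b$ if $\lambda=1$. For $\lambda$ close to one or larger, they are real and distinct, the larger root $R(\lambda)$ is increasing, and $R(\lambda)/\lambda\to2(1+b)$ as $\lambda\to\infty$.

There is therefore $\theta_0>0$ with the following property. When $\lambda_k\ge1-2\theta_0$, the number $R_k=R(\lambda_k)$ is a simple eigenvalue of $A_k$ with eigenvector $(R_k\phi_k,\phi_k)$, and all other eigenvalues are smaller in modulus by a fixed factor. The closure of the set of possible matrices $A_k/R_k$ thus satisfies the assumptions of Lemma~\ref{cone}(ii), even though $\lambda_k$ may be arbitrarily large. Since $\log P_k$ changes by $O(\eta)$ per step, so does $A_k/R_k$. We take $\theta\le\theta_0$.

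Let $\bar q_k$ be the largest component of $q_k$. By \eqref{act} and \eqref{act2},
\begin{equation}\label{drift}
\log\lambda_k-\log\lambda_{k-1}\ge\nu-\bar q_k,\qquad\text{and}\qquad\bar q_k\le C\|z_k\|^2\quad\text{if }\lambda_k\le2 .
\end{equation}
On any interval of indices where $\lambda_k\le1-\theta$, \eqref{lin} and Lemma~\ref{cone}(i) show that $z_k$ decays geometrically, so that $\sum\bar q_k\le C_\theta\eta^2$. By \eqref{drift}, such an interval is finite, and $\log\lambda_k$ decreases by at most $C_\theta\eta^2$ on it. Hence $\lambda_k\ge1-2\theta$ for all large $k$.

We may now divide \eqref{lin} by $R_k$ and apply Lemma~\ref{cone}(ii), with an angle $\theta'\le\theta$ so small that $(1-\theta')R(1+\theta)>1$. There are two cases.

In the first case, $\|z_k\|\le C\|z_j\|\prod_{j\le l<k}(1-\gamma)R_l$ for all large $j\le k$. Choose $\theta_1\in(0,\frac12)$ such that $(1-\gamma)R(1+2\theta_1)<1$. The argument just given applies to intervals where $\lambda_k\le1+2\theta_1$, and shows that $\lambda_k\ge1+\theta_1$ for all large $k$. But then $R_k\ge R(1+\theta_1)>1$, so Lemma~\ref{cone}(ii) also applies to \eqref{diff} divided by $R_k$. Taking a small enough angle, we see that the difference between two such orbits grows geometrically if it starts in a certain open cone. Since both orbits are bounded, the cone criterion shows that the orbits of this first case are negligible.

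In the second case, $z_k$ grows geometrically on any interval where $\lambda_k\ge1+\theta$. Such an interval is therefore finite, and $\sum\|z_k\|^2\le C_\theta\eta^2$ on it. By \eqref{drift}, this is too little activity to bring $\lambda_k$ from above $1+2\theta$ to below $1+\theta$. Hence $\lambda_k$ never exceeds $1+2\theta$.

Outside a negligible family, every calm orbit thus satisfies, for all large $k$,
\begin{equation}\label{conf}
\|x_k\|\le\eta,\qquad\tr P_k\le C_0,\qquad|\lambda_k-1|\le2\theta,\qquad z_k\ne0,\qquad\angle\bigl(z_k,\R(R_k\phi_k,\phi_k)\bigr)\le\theta .
\end{equation}
Note that \eqref{conf} keeps $P_k$ in a fixed compact set of positive diagonal matrices.

\paragraph{Reduction to the example.}
Let $\one=(1,\dots,1)^T$ and $W=\diag(H\one)$. For the quadratic $\frac12x^THx$, every orbit $(x_k,m_k,P_k)$ of the unidimensional example gives an orbit $(x_k\one,m_kW\one,P_kW)$. In particular, \eqref{cycle} gives two fixed points, which we again call the two-cycle.

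\begin{lemma}\label{reduce}
If $f(x)=\frac12x^THx$ and $\theta,\eta$ are small, the two-cycle is the only complete orbit which satisfies \eqref{conf} for all $k\in\Z$.
\end{lemma}

\begin{proof}
Let $Q_k$ project both blocks of $\R^{2n}$ orthogonally on $\phi_k^\perp$. Set $\zeta_k=\|Q_kz_k\|/\|z_k\|$, and let $o_k$ be the difference between the largest and smallest components of $q_k$. Since $Q_k$ is a smooth function of $P_k$ which is invariant under scaling, $\|Q_k-Q_{k-1}\|\le Co_k$. Here \eqref{lin} holds without error, and $Q_k$ commutes with $A_k$, so that
\[
Q_{k+1}z_{k+1}=(A_kQ_k)\,Q_kz_k+O\bigl(o_{k+1}\|z_{k+1}\|\bigr).
\]
The matrices $A_kQ_k$ satisfy Lemma~\ref{cone}(i) with constants independent of $\theta$, while $\|z_{k+1}\|/\|z_k\|=1+O(\theta)$. Iterating from $-\infty$, we obtain, for some $c>0$,
\begin{equation}\label{zeta}
\zeta_k\le CZ_k,\qquad Z_k:=\sum_{j\le k}(1-c)^{k-j}o_j=(1-c)Z_{k-1}+o_k .
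\end{equation}

Let $u_k$ be the Perron vector of $P_k^{-1}H$. It is positive and parallel to $P_k^{-1}H^{1/2}\phi_k$. With the weights $\pi_{k,i}=[P_k]_{ii}/\tr P_k$, we normalize it by $\sum_i\pi_{k,i}u_{k,i}^2=1$, and define $E_k\ge0$ by
\[
E_k^2=\sum_i\pi_{k,i}(u_{k,i}^2-1)^2 .
\]
By \eqref{flip} and \eqref{conf}, $P_k^{-1}G_k=t_k(u_k+O(\zeta_k))$ for a nonzero scalar $t_k=O(\eta)$. Hence \eqref{act2} gives
\begin{equation}\label{qi}
q_{k,i}=-\tfrac12\log(1-t_k^2)+\tfrac12t_k^2(u_{k,i}^2-1)+O(t_k^2\zeta_k+t_k^4E_k),\qquad o_k\le Ct_k^2(E_k+\zeta_k).
\end{equation}

Now consider $J_k=\log(\lambda_k\tr P_k)$. (This choice is suggested by the minimum-trace description of the stationary preconditioner in \cite{CF}.) It is a smooth scale-invariant function of $P_k$, and its derivative with respect to $\log[P_k]_{ii}$ is $\pi_{k,i}(1-u_{k,i}^2)$. Taylor's formula at $P_k$, together with \eqref{zeta} and \eqref{qi}, gives
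\[
J_k-J_{k-1}=-\tfrac12t_k^2E_k^2+O\bigl(t_k^2E_k\zeta_k+t_k^4E_k^2+o_k^2\bigr)\le-\tfrac14t_k^2E_k^2+Ct_k^2Z_k^2 .
\]
The same two relations give $Z_k\le(1-c/2)Z_{k-1}+Ct_k^2E_k$, and hence $Z_k^2-Z_{k-1}^2\le-c'Z_k^2+Ct_k^4E_k^2$. For $\eta$ small, the bounded sequence $\Lambda_k=J_k+Z_k^2$ therefore satisfies
\begin{equation}\label{lyap}
\Lambda_k-\Lambda_{k-1}\le-c''\bigl(t_k^2E_k^2+Z_k^2\bigr).
\end{equation}

Since $\log P_k$ is bounded and $\bar q_k\le Ct_k^2$, \eqref{act} implies that $\sum_{k\le0}t_k^2=\infty$. By \eqref{lyap}, there is then a sequence of indices tending to $-\infty$ along which $Z_k\to0$ and $E_k\to0$, so that $u_k\to\one$. Along this sequence,
\[
\lambda_k\tr P_k=\kappa\,u_k^THu_k\to\kappa\,\one^TH\one .
\]
On the other hand, the Rayleigh quotient at $\one$ shows that $\lambda_k\tr P_k\ge\kappa\one^TH\one$ for every $k$. The nonincreasing sequence $\Lambda_k$ is thus constant, and $E_k=Z_k=0$ for all $k$.

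This means that $P_k$, $m_k$ and $x_k$ are multiples of $W$, $W\one$ and $\one$. The orbit therefore comes from a complete orbit of the example, for which $M_k/M_{k-1}=1+O(\theta)$ by \eqref{conf}. Lemma~\ref{rigid} completes the proof.
\end{proof}

\paragraph{Conclusion.}
We now fix $\delta$ and work in the variables $(X_k,M_{k-1},P_{k-1})$. As $\rho\to0$, the maps defining the even and odd steps for $f$ converge in $C^1$, on compact sets, to the map for $\frac12x^THx$. By \eqref{char}, the derivative of the latter at the two-cycle has an eigenvalue outside the unit circle. By Lemma~\ref{cone}(iii) and the cone criterion, we may choose small balls around the two fixed points such that, for $\rho$ small, the orbits which eventually remain in one of them are negligible. We may also assume that no step leads from one ball to the other.

For $\rho$ small, every orbit which eventually satisfies \eqref{conf} also eventually remains in these balls. Otherwise there would be a sequence $\rho_j\to0$, and states outside both balls, each preceded by at least $j$ steps and followed by infinitely many steps satisfying \eqref{conf}. By compactness, a subsequence would converge to a state outside the open balls, lying on a complete orbit of the quadratic. On this orbit $z_k\ne0$, since otherwise $z_k\equiv0$ and $\log P_k$ would be unbounded. It would thus satisfy \eqref{conf}, contradicting Lemma~\ref{reduce}.

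Calm orbits are therefore negligible. For every other orbit, $f(x_k)\ge\mu\eta^2/2$ infinitely often.

It remains to examine the case $0<b<3-2\sqrt2$. At the two-cycle of the quadratic, \eqref{pert} holds with $\hat X_k$ replaced by $W^{-1}H\hat X_k$ in its first two equations. The eigenvalues $\vartheta$ of the stochastic matrix $W^{-1}H$ lie in $(0,1]$, and each contributes the roots of
\[
(t-\beta_2)\bigl[t^2-(1+b)(2\vartheta-1)t+b\bigr]+2\vartheta\delta\,t(t+b).
\]
Let $\delta$ be small. If $\vartheta<1$, two roots are close to those of the bracket, which are inside the unit disc, and the third is $1-\delta/(1-\vartheta)+O(\delta^2)$. If $\vartheta=1$, the polynomial is $\Phi$, and $\Phi(b\beta_2)<0<\Phi(b)$ by \eqref{char}. One root then lies in $(b\beta_2,b)$. The other two are close to $1$ and have product less than one. Since $\Phi(1)>0$, they are either conjugate or on the same side of $1$, and so lie inside the unit disc.

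The two-cycle is thus linearly stable. A small closed ball around it, in an adapted norm, is mapped into its interior by the iteration for the quadratic, and hence into itself by the iteration for $f$ when $\rho$ is small.

We finally undo the scaling, recall Lemma~\ref{upper}, and observe that \eqref{adam} commutes with changes of sign of the variables. This gives our main result.

\begin{theorem}\label{general}
Let $f:\R^n\to\R$ be twice continuously differentiable, with $\mu I\preceq\nabla^2f\preceq LI$ for some $\mu>0$, and let $x_*$ be its minimizer. Suppose that $\nabla^2f(x_*)$ has positive entries, possibly after changing the signs of some variables. Let $\beta_1\in(0,1)$. Then there are $c,C,\delta_0>0$ such that the following holds for every $\beta_2\in[1-\delta_0,1)$ and every $\alpha\in(0,\alpha_0)$, where $\alpha_0=\alpha_0(f,\beta_1,\beta_2)>0$, and $\alpha_0=\infty$ if $f$ is quadratic.
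\begin{enumerate}
\item[(i)] For every initial state, the iterates of \eqref{adam} satisfy
\[
\limsup_{k\to\infty}\,\bigl(f(x_k)-f(x_*)\bigr)\le\frac{C\alpha^2}{1-\beta_2},\qquad
\limsup_{K\to\infty}\frac1K\sum_{k<K}\bigl(f(x_k)-f(x_*)\bigr)\le C\alpha^2 .
\]
\item[(ii)] If $\beta_1>3-2\sqrt2$, then for almost every initial state
\[
\limsup_{k\to\infty}\,\bigl(f(x_k)-f(x_*)\bigr)\ge\frac{c\,\alpha^2}{1-\beta_2}.
\]
\item[(iii)] If $\beta_1<3-2\sqrt2$, there is a nonempty open set of initial states for which $\|x_k-x_*\|_\infty\le2\kappa\alpha$ for all $k$.
\end{enumerate}
\end{theorem}

The peaks in (ii) are indeed spikes: by (i), they occupy a fraction $O(1-\beta_2)$ of the iterations. Since $v_k=O(\alpha^2)$ by Lemma~\ref{upper}, each of them also multiplies some component of $v_k$, in a single step, by a factor bounded away from one as $\beta_2\to1$. Whatever the accuracy of continuous edge-of-stability models for time averages, the preconditioner itself therefore does not settle, even approximately, on these problems.

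The assumption on the Hessian is an open condition, and it always holds for $n=1$. For $n=2$ it fails only if the Hessian is diagonal. As ADAM acts separately on the variables of a diagonal quadratic, the conclusions hold for every strongly convex quadratic in two variables. The lower bound is also local. If a nonconvex $C^2$ function has a local minimizer $x_*$ whose Hessian is positive definite and satisfies the sign condition, we may modify the function outside a small ball to make it strongly convex. We then obtain, under the conditions of (ii), that $\limsup\|x_k-x_*\|\ge c\alpha/\sqrt{1-\beta_2}$ for almost every initial state.

Note that ``almost every'' refers to the whole state $(x_0,m_{-1},v_{-1})$. The initialization $m_{-1}=g_0$, $v_{-1}=g_0^2$ of \cite{Toint} is covered by the three alternatives of Theorem~\ref{example}, but we have not proved that its exceptional points $x_0$ form a null set. Spikes do occur almost surely with this initialization if $x_0$ is random and the first two gradients are perturbed, however slightly, so that $(x_0,g_0,g_1)$ has a density. Indeed, the map from $(x_0,g_0,g_1)$ to $(x_2,m_1,v_1)$ is nonsingular almost everywhere.

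Several questions remain open. We do not treat arbitrary Hessians, for which several eigenvalues may reach the edge of stability together, nor persistent noise, bias correction or a regularizing constant in the denominator of \eqref{adam}. Theorem~\ref{example} establishes spikes below a cubic curve, but not their absence above such a curve. Finally, its constant $c$ has not been computed, so that we make no claim about a particular pair such as $(\beta_1,\beta_2)=(0.9,0.999)$.

{\footnotesize
\begin{thebibliography}{99}

\bibitem{Bai1} Z.~Bai, Z.~Zhou, J.~Zhao et al. Adaptive preconditioners trigger loss spikes in Adam. arXiv:2506.04805, 2025.

\bibitem{Bai2} Z.~Bai, J.~Zhao, Z.~Zhou, Z.-Q.~J. Xu and Y.~Zhang. Towards understanding Adam convergence on highly degenerate polynomials. arXiv:2603.09581, 2026.

\bibitem{BW} S.~Bock and M.~Wei\ss. Non-convergence and limit cycles in the Adam optimizer. In \emph{Proceedings of ICANN}, 2019.

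\bibitem{CF} J.~Cohen, A.~Damian, A.~Talwalkar, J.~Z. Kolter and J.~D. Lee. Understanding optimization in deep learning with central flows. In \emph{Proceedings of ICLR}, 2025. arXiv:2410.24206.

\bibitem{AEoS} J.~Cohen, B.~Ghorbani, S.~Krishnan et al. Adaptive gradient methods at the edge of stability. arXiv:2207.14484, 2022.

\bibitem{DNL} A.~Damian, E.~Nichani and J.~D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. In \emph{Proceedings of ICLR}, 2023.

\bibitem{DBBU} A.~D\'efossez, L.~Bottou, F.~Bach and N.~Usunier. A simple convergence proof of Adam and Adagrad. \emph{Transactions on Machine Learning Research}, 2022.

\bibitem{FY} Y.~Fong and H.~Yang. Adam at the edge of stability: adaptive feedback, provable oscillation, and gradient reversal. arXiv:2608.20638, 2026.

\bibitem{KB} D.~P. Kingma and J.~Ba. Adam: a method for stochastic optimization. In \emph{Proceedings of ICLR}, 2015.

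\bibitem{Loh} K.~Loh, J.~D. Mireles James, Z.~Xu and M.~Tao. The dynamics of RMSProp beyond the stability threshold. arXiv:2610.30078, 2026.

\bibitem{MWE} C.~Ma, L.~Wu and W.~E. A qualitative study of the dynamic behavior for adaptive gradient algorithms. In \emph{Mathematical and Scientific Machine Learning}, PMLR 145, 2022.

\bibitem{Molybog} I.~Molybog et al. A theory on Adam instability in large-scale machine learning. arXiv:2304.09871, 2023.

\bibitem{RKK} S.~J. Reddi, S.~Kale and S.~Kumar. On the convergence of Adam and beyond. In \emph{Proceedings of ICLR}, 2018.

\bibitem{RC} E.~Regis and S.~Chewi. A rod flow model for Adam at the edge of stability. arXiv:2605.06821, 2026.

\bibitem{TCL} G.~Tang, H.~Chen and Z.~Liu. Beyond quadratic loss: the stability phase diagram of Adam. arXiv:2609.18314, 2026.

\bibitem{Toint} Ph.~L. Toint. Divergence of the ADAM algorithm with fixed-stepsize: a (very) simple example. arXiv:2308.00720, 2023.

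\bibitem{Zhang} Y.~Zhang, C.~Chen, N.~Shi, R.~Sun and Z.-Q. Luo. Adam can converge without any modification on update rules. In \emph{Proceedings of NeurIPS}, 2022. See also the extended version, arXiv:2603.02092.

\end{thebibliography}
}
\end{document}
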